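# Sharp Bounds for Borowsky's Dual Algorithm with Varying $l^p$ Norms

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Let $A$ be a complex $m\times l$ matrix of rank $l$ with range $R(A)$, let $b\in\mathbb C^m\setminus R(A)$, and write $(y/f)=\sum y_jf_j$. For the Chebyshev norm, the *primary problem* asks for a vector attaining

$$d=\min_v\|b-Av\|_\infty .$$

The *dual problem* asks for a member of

$$S=\{f\in R(A)^\perp:\ \|f\|_1=1,\ (b/f)=d\},$$

where $\perp$ refers to the pairing above.

Borowsky [5] treats both problems by means of a sequence of strictly convex norms tending to the given norm. Stage $n$ of his algorithm performs steepest descent, with exact line searches, on the dual problem for the $n$th norm. It stops as soon as the search direction has norm at most $1/n$, and returns approximate solutions $\hat f_n$ and $\hat v_n$. He proves that their limit points solve the two problems, but gives no rate.

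We determine how far this conclusion can be improved for the classical choice of approximating norms, the $l^{p_n}$ norms. We also allow any positive tolerances $t_n$ in place of $1/n$. Let $N_n$ be the number of line searches in the first $n$ stages, and put

$$D_n=\operatorname{dist}(\hat f_n,S),\qquad e_n=\|b-A\hat v_n\|_\infty-d .$$

For every system, the choice $p_n=n+2$, $t_n=1/n$ produces within $N$ line searches an output with

$$D_n=O\!\left(\frac{(\log\log N)^2}{\log N}\right),\qquad e_n=O\!\left(\frac{\log\log N}{\log N}\right) \tag{1.1}$$

(Theorem 2). Our main result, Theorem 3, is that both orders are exact and cannot be improved by tuning. We construct one complex $9\times6$ system on which the algorithm, with an orthonormal basis and the least squares starting point, does no better than (1.1) for *any* exponents $p_n\ge3$ and *any* tolerances. The exponents need not increase, and both sequences may be chosen with full knowledge of the system.

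A real $9\times6$ system gives the same conclusion for $e_n$ when the exponents are also nondecreasing (Theorem 4). Logarithmic slowness is not confined to special data. For almost every real system with $l\ge1$ and $m\ge l+3$, an orthonormal basis and any real starting point, the choice $p_n=n+2$, $t_n=o(1/n)$ gives $e_n\ge c/\log N_n$ for large $n$ (Theorem 5).

For real data the *exact* $l^p$ solutions converge as $p\to\infty$ (Descloux [6]), with error $O(1/p)$ (Egger and Huotari [7]). Those results do not count the work of computing them. Continuation in $p$ is used efficiently, with a different inner method, by Adil, Kyng, Peng and Sachdeva [1]. For a fixed objective, the zigzag of steepest descent was analyzed by Akaike [2] and Yu [12]. Wolfe [11] showed that the method can jam at a corner, and Bolte and Pauwels [4] showed that its iterates can fail to converge for a smooth convex function. Algebraic lower bounds for gradient methods on quadratics regularized by a fixed power are given in [3].

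Our construction uses the ideas of zigzag and jamming. The additional difficulty is that a well-chosen change of norm can break a zigzag. We prevent this by making the algorithm return to one fixed line after every second search, whatever the exponent, and by arranging that a stage can end only on that line. We know of no published bound on the number of line searches in the algorithm of [5].

## 2. DUAL VECTORS AND RESIDUALS

Distances are Euclidean, $H$ denotes conjugate transposition, and $\langle y,z\rangle=\operatorname{Re}z^Hy$. Put

$$W=\{R(A)\cup b\}^\perp,\qquad Z=\{z\in R(A)^\perp:(b/z)=1\}.$$

Then $Z$ is a translate of $W$ and has dimension $k=m-l-1$. Let $P$ be the orthogonal projection onto $W$. Let $z^0$ be the point of $Z$ nearest the origin; it is a positive multiple of the solution of the $l^2$ dual problem. By duality $\min_Z\|z\|_1=1/d$, and the set of minimizers is $Z^*=S/d$.

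For $p\ge3$ write

$$\tau=\frac1{p-1},\qquad q=1+\tau,\qquad \Phi(z)=\frac1q\|z\|_q^q,\qquad \psi(s)=s|s|^{\tau-1},\quad\psi(0)=0 .$$

Applied coordinatewise, $\psi$ is the gradient of $\Phi$. For $z\in Z$, the $l^p$-dual vector of $f=z/\|z\|_q$ is $f'=\overline{\psi(z)}/\|z\|_q^\tau$; that is, $\|f'\|_p=(f'/f)=1$. Following [5], let $\hat v(z)$ be the least squares solution of $Av=b-(b/f)f'$.

The letters $c$ and $C$ denote positive constants whose values may change. They may depend on the system, the basis and the starting point, but not on the exponents or tolerances.

**THEOREM 1.** (i) *For complex $s,t$ we have $|\psi(s)-\psi(t)|\le4|s-t|^\tau$.*

(ii) *On each bounded subset of $Z$, $\operatorname{dist}(z,Z^*)^2\le C(\|z\|_1-1/d)$.*

(iii) *If $z\in Z$ and $r=\overline{b-A\hat v(z)}$, then*

$$r=\nu\bigl(\psi(z)-P\psi(z)+\mu z^0\bigr),\qquad \nu=\|z\|_q^{-q},\qquad \mu=\frac{z^HP\psi(z)}{\|z^0\|_2^2}. \tag{2.1}$$

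(iv) *Let $r$ be as in* (iii), *let $z^*\in Z^*$, and for $z_j^*\ne0$ put $\rho_j=\langle r_j,z_j^*\rangle/|z_j^*|$. Then $|\rho_j-d|\le C(\|r\|_\infty-d)$.*

*Proof* (i). Assume $|s|\ge|t|$. If $|s-t|\ge|s|/2$, use the bound $2|s|^\tau$. Otherwise each point $\xi$ of the segment from $s$ to $t$ has $|\xi|\ge|s-t|$, and the real derivative of $\psi$ at $\xi$ has norm $|\xi|^{\tau-1}$.

*Proof* (ii). The argument is of a known kind (compare [13]). Let $v^*$ solve the primary problem and put $u=(b-Av^*)/d$. For $z\in Z$,

$$\|z\|_1-1/d=\sum_j\bigl(|z_j|-\operatorname{Re}u_jz_j\bigr). \tag{2.2}$$

The $j$th term is nonnegative. Its zero set $K_j$ is $\{0\}$ if $|u_j|<1$, and is the ray through $\bar u_j$ if $|u_j|=1$. In the first case the term is at least $(1-|u_j|)|z_j|$. In the second,

$$\bigl|z_j-|z_j|\bar u_j\bigr|^2=2|z_j|\bigl(|z_j|-\operatorname{Re}u_jz_j\bigr).$$

Thus $K=\prod K_j$ satisfies $\operatorname{dist}(z,K)^2\le C(\|z\|_1-1/d)$ on bounded subsets of $Z$.

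Now $K$ is a polyhedron in $\mathbb R^{2m}$ and $Z^*=Z\cap K$. Hoffman's theorem [8] bounds the distance to the solution set of a consistent finite system of linear inequalities by a constant times the largest violation. Hence $\operatorname{dist}(z,Z^*)\le C\operatorname{dist}(z,K)$ on $Z$.

*Proof* (iii). Since $(b/f)f'=\nu\overline{\psi(z)}$, the normal equations say that $r-\nu\psi(z)$ belongs to $R(A)^\perp$. This space is the orthogonal sum of $W$ and $\mathbb Cz^0$. Also $Pr=0$, so $r$ has the stated form for some $\mu$. The relations $z^Hr=1=\nu z^H\psi(z)$ determine $\mu$.

*Proof* (iv). We have $\rho_j-d\le\|r\|_\infty-d$ for each $j$ in question, while $\sum|z_j^*|(\rho_j-d)=0$. ∎

## 3. THE ALGORITHM

**THEOREM 2.** *Let $3\le p_1\le p_2\le\cdots$ and $0<t_n\le1$. For every system, basis and starting point, the algorithm below has the following properties:*

(1) *Stage $n$ contains at most $(C/t_n)^{p_n}$ line searches.*

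(2) $D_n\le C(t_n+p_n^{-1}\log p_n)$.

(3) $e_n\le C(t_n+p_n^{-1})$.

*In particular, let $p_n=n+2$ and $t_n=1/n$. For small $\varepsilon$, an output with $D_n\le\varepsilon$ is reached within $\exp(C\varepsilon^{-1}\log^2(1/\varepsilon))$ line searches, and one with $e_n\le\varepsilon$ within $\exp(C\varepsilon^{-1}\log(1/\varepsilon))$ line searches.*

Step 0. *Choose $z\in Z$ and a matrix $G$ whose columns form a basis of $W$. Put $n=1$.*

Step 1. *With $p=p_n$, compute $h=GG^H\psi(z)/\|z\|_q^\tau$.*

Step 2. *If $\|h\|_1\le t_n$, go to Step 4.*

Step 3. *Replace $z$ by the minimizer of $\Phi$ on $z+\mathbb Ch$, and go to Step 1.*

Step 4. *Output $\hat f_n=z/\|z\|_q$ and $\hat v_n=\hat v(z)$. Increase $n$ by one and go to Step 1.*

For $t_n=1/n$ this is the algorithm of [5, Theorems 2 and 3], with the iterates scaled so that $(b/z)=1$. We have omitted the final test on the duality gap, which is at least $e_n$. For an orthonormal basis, $GG^H=P$.

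*Proof* (1). The mean $m^{-1/q}\|z\|_q$ is not increased by a line search or by a decrease of $q$. Since also $(b/z)=1$, all iterates satisfy $c\le\|z\|_q\le\|z\|_1\le C$.

Suppose that the test in Step 2 fails, and put $u=h/\|h\|_1$. We have

$$\langle\psi(z),h\rangle=\|G^H\psi(z)\|_2^2/\|z\|_q^\tau\ge c\|h\|_1^2 ,$$

so $\langle\psi(z),u\rangle\ge ct_n$. Theorem 1(i) gives the usual descent inequality for a Hölder continuous gradient (compare [10]):

$$\Phi(z-\lambda u)\le\Phi(z)-ct_n\lambda+4\lambda^q\qquad(\lambda\ge0).$$

The choice $\lambda=(ct_n/8)^{p-1}$ lowers $\Phi$ by at least $(ct_n/8)^p$. Since $0\le\Phi\le C$, (1) follows.

*Proof* (2). At the end of stage $n$ we have $\|P\psi(z)\|_2\le Ct_n$. Let $z^*$ be the point of $Z^*$ nearest $z$, and put $\Delta=\|z-z^*\|_2$. By convexity, $\Phi(z)-\Phi(z^*)\le Ct_n\Delta$.

On a bounded interval of positive numbers, $\chi(s)=s-s^q$ satisfies $|\chi'(s)|\le C\tau(1+|\log s|)$. If $\Delta\ge\tau$, integration gives

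$$\bigl|\chi(|z_j|)-\chi(|z_j^*|)\bigr|\le C\tau\Delta\log(1/\tau).$$

Theorem 1(ii) then yields

$$c\Delta^2\le\|z\|_1-\|z^*\|_1\le C\Delta\bigl(t_n+\tau\log(1/\tau)\bigr).$$

Thus $\Delta\le C(t_n+\tau\log(1/\tau))$ whether or not $\Delta\ge\tau$. Since $m^{-1/p}\|z\|_1\le\|z\|_q\le\|z\|_1$, we have $D_n\le C(\Delta+1/p)$.

*Proof* (3). By (2.1), $r=\nu\psi(z)+O(t_n)$. Moreover

$$\|\nu\psi(z)\|_\infty\le1/\|z\|_q\le m^{1/p}d .$$

This proves (3). For $p_n=n+2$ and $t_n=1/n$, part (1) gives $N_n\le\exp(Cn\log(n+1))$. The remaining assertions and (1.1) follow. ∎

## 4. THE LOWER BOUNDS

**THEOREM 3.** *There are a complex system of nine equations in six unknowns and constants $c,\varepsilon_0>0$ with the following property. Run the algorithm from $z^0$ with an orthonormal basis, arbitrary exponents $p_n\ge3$ and arbitrary tolerances $t_n>0$. Then for all $n$ and $0<\varepsilon<\varepsilon_0$:*

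(1) *If $D_n\le\varepsilon$, then $N_n\ge\exp(c\varepsilon^{-1}\log^2(1/\varepsilon))$.*

(2) *If $e_n\le\varepsilon$, then $N_n\ge\exp(c\varepsilon^{-1}\log(1/\varepsilon))$.*

We construct this system together with a real one for later use. No attempt is made to optimize the constants. Let $\delta=10^{-5}$ and $\eta=\delta^2$. Take $(\theta,\beta)=(\sqrt{-1},1)$ in the *complex case* and $(\theta,\beta)=(1,\tfrac12)$ in the *real case*. Put

$$\zeta(x)=\bigl(x+\theta,\ x-\theta,\ \delta x,\ \beta\delta(\eta-x)\bigr),\qquad w=(1,1,\delta,-\beta\delta),\qquad L=\|w\|_2,$$

so that $\sqrt2\le L\le\tfrac32$. Define

$$z(x_1,x_2)=\bigl(\zeta(x_1),\ 4\zeta(x_2),\ L(x_1-x_2)\bigr)\in\mathbb C^9 .$$

These points span a space of dimension three. Let the columns of $A$ be a basis of its annihilator, chosen real in the real case, and let $b=(1,-1,0,\dots,0)/(2\theta)$. Then $Z=\{z(x_1,x_2):x_1,x_2\in\mathbb C\}$. The space $W$ is the range of the real matrix $E$ given by

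$$E(u_1,u_2)=\bigl(u_1w,\ 4u_2w,\ L(u_1-u_2)\bigr),\qquad E^TE=L^2\begin{pmatrix}2&-1\\-1&17\end{pmatrix}.$$

The inequalities $|x+\theta|+|x-\theta|\ge2$ and $|x|+\beta|\eta-x|\ge\beta\eta$ are both equalities exactly when $x=0$. Hence $Z^*$ consists of the single point $z^*=z(0,0)$. Also $z^0=z(x_0,x_0)$, where $x_0=\beta^2\delta^2\eta/L^2$ lies in $I=(0,\eta/2)$.

Fix $p\ge3$, and put $\gamma=4^q\in(4,8]$ and $\phi(x)=\|\zeta(x)\|_q^q/q$. Then

$$\Phi(z(x_1,x_2))=\phi(x_1)+\gamma\phi(x_2)+L^q|x_1-x_2|^q/q . \tag{4.1}$$

This function is strictly convex and is unchanged by conjugating $(x_1,x_2)$. A complex line search from a real pair in a real direction therefore ends at a real pair.

On the real line, $a=\phi'$ is strictly increasing. For $|x|\le\frac12$,

$$a(x)=\sigma(x)+\delta^q\bigl(\psi(x)-\beta^q\psi(\eta-x)\bigr). \tag{4.2}$$

Here $\sigma(x)=2x(1+x^2)^{(\tau-1)/2}$ in the complex case, and $\sigma(x)=(1+x)^\tau-(1-x)^\tau$ in the real case. In both cases $\sigma(0)=0$ and $0<\sigma'\le2$. Since $a(0)<0<a(\eta/2)$, the zero of $a$ lies in $I$.

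For $x\in I$ we have

$$|a(x)|\le2\delta,\qquad a(x)\le2x+\delta x^\tau\le3\delta x^\tau . \tag{4.3}$$

On $I$ we may also write

$$a(x)=\sigma(x)+\omega\bigl(Q(x)^\tau-\beta\bigr),\qquad Q(x)=\frac{x}{\beta(\eta-x)},\qquad \omega=\delta\bigl(\beta\delta(\eta-x)\bigr)^\tau, \tag{4.4}$$

where $x\le Q(x)\le Cx$ and $c\le\omega\le\delta$.

**LEMMA 1.** *In either case, suppose that the basis is orthonormal and that the test in Step 2 fails at $z(x,x)$, where $x\in I$. Then it also fails at the next iterate. The iterate after that is $z(x^+,x^+)$, where $x^+$ lies between $x$ and the zero of $a$, and*

$$|x^+-x|\le\bigl(26|a(x)|\bigr)^{p-1},\qquad x^+\ge\tfrac23x . \tag{4.5}$$

*Proof.* Write $z=z(x,x)$ and $a=a(x)$. The gradient of (4.1) at $(x,x)$ is $E^T\psi(z)=a(1,\gamma)$. Therefore

$$P\psi(z)=\frac{a}{33L^2}Eu,\qquad u=(17+\gamma,\ 1+2\gamma). \tag{4.6}$$

Since the test fails, $a\ne0$. The next iterate is $z'=z(x_1,x_2)$, where $(x_1,x_2)=(x,x)-\lambda u$ and $\lambda a>0$.

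Put $a_j=a(x_j)$ and $s=L^q\psi(x_2-x_1)$. Since $x_2-x_1=\lambda(16-\gamma)$, we have $s/a>0$. The new gradient is $(a_1-s,\ \gamma a_2+s)$. It is orthogonal to $u$, so

$$(16-\gamma)s=(17+\gamma)a_1+\gamma(1+2\gamma)a_2 .$$

Monotonicity gives $a_j/a<1$, and hence $s/a\le161/8$. Also $|x-x_j|\le\frac{25}{8}|x_2-x_1|$ and $\tau\le\frac12$. It follows that

$$|x-x_j|^\tau\le\left(\frac{25}{8}\right)^{1/2}\frac{161}{8\sqrt2}\,|a|\le26|a| . \tag{4.7}$$

By (4.3), $|x-x_j|\le(26a)^2\le1352\,\delta|a|$. Thus (4.2) applies at $x_j$, and with Theorem 1(i) it gives

$$|a_j-a|\le2|x-x_j|+8\delta|x-x_j|^\tau\le2912\,\delta|a|\le|a|/10 . \tag{4.8}$$

In particular, each $x_j$ lies between $x$ and the zero of the function $a$.

The vector $P\psi(z')$ is orthogonal to $Eu$, so it equals $\kappa E(\gamma,-1)$ for some real $\kappa$. Applying $E^T$ and adding the two components, we obtain

$$\kappa L^2(\gamma-16)=a_1+\gamma a_2 .$$

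By (4.8), $L^2|\kappa|\ge\frac9{10}\cdot\frac5{12}|a|=\frac38|a|$. Consequently

$$L^2\|P\psi(z')\|_1=L^2|\kappa|\bigl((\gamma+4)\|w\|_1+(\gamma+1)L\bigr)\ge|a|\bigl(3\|w\|_1+L\bigr),$$

whereas

$$L^2\|P\psi(z)\|_1=\frac{|a|}{33}\bigl((21+9\gamma)\|w\|_1+(16-\gamma)L\bigr)<|a|\bigl(3\|w\|_1+L\bigr).$$

Since $\|z'\|_q\le\|z\|_q$, the number $\|h\|_1$ is larger at $z'$ than at $z$. The test therefore fails again.

The second search has direction $(\gamma,-1)$ and preserves $x_1+\gamma x_2$. By Jensen's inequality, (4.1) is least on this line at $(x^+,x^+)$, where

$$x^+=\frac{x_1+\gamma x_2}{1+\gamma}.$$

This locates $x^+$ as claimed, and (4.7) gives the first bound in (4.5). If $x^+<x$, then $a>0$, and (4.3) gives $x-x^+\le(78\delta)^{p-1}x\le x/3$. ∎

It follows that every stage of a run from $z^0$ begins and ends at a point $z(x,x)$ with $x\in I$. The whole run is a sequence of *moves* $x\mapsto x^+$, each costing two line searches. We shall use the following consequence.

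(∗) *Suppose that $3\xi<x_0$ and that stage $n$ ends with $x\le\xi$. If every downward move made so far from a point of $(\xi,3\xi)$ has length at most $\Lambda$, then $N_n\ge\xi/\Lambda$.*

Indeed, the downward moves cover $(\xi,2\xi)$. By (4.5), those which meet this interval start in $(\xi,3\xi)$.

The next lemma shows that the least squares recovery of $\hat v_n$ cannot be accurate by cancellation.

**LEMMA 2.** *In either case, if stage $n$ ends at $z(x,x)$ with $x\in I$, then $|a(x)|+\tau\le Ce_n$, where $a$ and $\tau$ correspond to $p_n$.*

*Proof.* Write $a=a(x)$. Since $Pz=(x-x_0)E(1,1)$ and $\|z^0\|_2^2\ge34$, the numbers in (2.1) satisfy $\nu\ge c$ and

$$\mu=\frac{(x-x_0)(1+\gamma)a}{\|z^0\|_2^2},\qquad|\mu|\le\eta|a| .$$

The nonzero coordinates of $z^*$ have indices $1,2,4,5,6,8$. Put

$$T=4^\tau-1\ge\tau,\qquad B=\operatorname{Re}\bigl[\bar\theta\bigl(\psi(x+\theta)-\psi(x-\theta)\bigr)\bigr]\ge1 .$$

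Substitution of (4.6) in (2.1) gives

$$\rho_5+\rho_6-\rho_1-\rho_2=\nu(BT+6\mu),$$

$$\rho_8-\rho_4=\nu\left(\frac{\omega}{\delta}\,T+\frac{\beta\delta(7\gamma-13)}{33L^2}\,a+3\mu\beta\delta(\eta-x_0)\right).$$

Both left sides are $O(e_n)$ by Theorem 1(iv). Since $\beta(7\gamma-13)/(33L^2)\ge1/10$, we conclude that

$$T\le6\eta|a|+Ce_n,\qquad \frac{\delta}{10}|a|\le T+\eta|a|+Ce_n .$$

The lemma follows because $7\eta<\delta/10$. ∎

*Proof of Theorem* 3(1). Take the complex case, in which $\beta=1$ and $Q<1$ on $I$. Consider a downward move from a small $y$, made with any exponent $p\ge3$. Then $a(y)>0$, so (4.4) gives

$$a(y)\le2y,\qquad 1-Q(y)^\tau\le Cy .$$

For small $y$ the second inequality implies $\tau\log(1/y)\le Cy$. By (4.5), the length of the move is at most

$$(52y)^{1/\tau}\le y^{1/(2\tau)}\le\exp\bigl(-cy^{-1}\log^2(1/y)\bigr).$$

This bound does not involve $p$. By (∗), if stage $n$ ends with $x\le\xi$ and $\xi$ is small, then

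$$N_n\ge\exp\bigl(c\,\xi^{-1}\log^2(1/\xi)\bigr). \tag{4.9}$$

The third coordinate of $\hat f_n$ is $\delta x/\|z\|_q$, and that of the dual solution is zero. Hence $x\le CD_n$, and we may take $\xi=C\varepsilon$.

*Proof* (2). In the complex case $\sigma(x)\ge x$ on $I$. By (4.4) and Lemma 2,

$$x\le|a(x)|+\tau\log(1/Q(x))\le C\varepsilon\bigl(1+\log(1/x)\bigr).$$

Therefore $x\le C\varepsilon\log(1/\varepsilon)$. Use this bound for $\xi$ in (4.9). ∎

The second bound persists for real data if the exponents are ordered.

**THEOREM 4.** *There are a real system of nine equations in six unknowns and constants $c,\varepsilon_0>0$ with the following property. Run the algorithm from $z^0$ with an orthonormal basis, exponents $3\le p_1\le p_2\le\cdots$ and arbitrary tolerances $t_n>0$. If $0<\varepsilon<\varepsilon_0$ and $e_n\le\varepsilon$, then $N_n\ge\exp(c\varepsilon^{-1}\log(1/\varepsilon))$.*

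*Proof.* Take the real case. Let stage $n$ end at $z(x,x)$, and let $\tau=1/(p_n-1)$. Here $0\le\sigma(x)\le3\tau x$. Lemma 2 and (4.4) give

$$\tau\le C\varepsilon,\qquad\bigl|Q(x)^\tau-\tfrac12\bigr|\le C\varepsilon .$$

For small $\varepsilon$ it follows that $0.4^{1/\tau}\le x\le0.6^{1/\tau}$. In particular, $x\le C\varepsilon$ and $3x<x_0$. For $y\in(x,3x)$ we have $Q(y)\le6Q(x)$, and so

$$Q(y)^\tau\le\tfrac12+C\varepsilon\le0.6 .$$

Consider a downward move from such a $y$ in the first $n$ stages. Its parameter $\tau'$ satisfies $\tau'\ge\tau$. With $a$ and $\omega$ formed from $\tau'$,

$$0<a(y)\le6x+\omega\bigl(Q(y)^{\tau'}-\tfrac12\bigr)\le C\varepsilon .$$

If $\tau'\ge2\tau$, then $Q(y)^{\tau'}\le0.36$, and the middle bound is negative for small $\varepsilon$. Hence $\tau'<2\tau$, and the move has length at most $(C\varepsilon)^{1/(2\tau)}$. By (∗) with $\xi=x$,

$$N_n\ge\left(\frac{0.16}{C\varepsilon}\right)^{1/(2\tau)}\ge\exp\bigl(c\varepsilon^{-1}\log(1/\varepsilon)\bigr).\qquad∎$$

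Both examples have $k=2$. This is the first dimension in which zigzag can occur, since for $k\le1$ a stage contains at most one line search. When the stages are solved slightly more accurately than in [5], almost every real system with $k\ge2$ is nearly as slow as the examples.

**THEOREM 5.** *Let $l\ge1$ and $m\ge l+3$. For Lebesgue almost every real pair $(A,b)$ there is a $c>0$ with the following property. Run the algorithm from any real point of $Z$ with an orthonormal basis, $p_n=n+2$, $0<t_n\le1$ and $nt_n\to0$. Then for all sufficiently large $n$:*

(1) $e_n\ge c/n$.

(2) *Stage $n$ contains at least $\exp(cn)$ line searches.*

*Consequently $e_n\ge c^2/\log N_n$ for these $n$.*

*Proof.* See the Appendix.

The lower bounds are specific to the $l^p$ norms. For comparison, take $t_n=1/n$ and the norms $(\|y\|_\infty^2+n^{-1}\|y\|_2^2)^{1/2}$, a smoothing of the kind used in [9]. Half the square of the dual norm then has an $n$-Lipschitz gradient, so each line search lowers it by at least $cn^{-3}$. The arguments for parts (1) and (3) of Theorem 2 give $N_n=O(n^4)$ and $e_n=O(1/n)$. Thus two sequences of norms covered equally by [5] can require polynomial and superexponential work, respectively, on the same system.

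## APPENDIX

We first specify the systems to which Theorem 5 applies. Outside a null set, $b\notin R(A)$ and the $l\times l$ minors of $A$ are nonzero with distinct moduli. Taking real parts shows that $\min_Z\|z\|_1$ is attained at a real point. The resulting linear program has a solution $z^*$ with at most $l+1$ nonzero coordinates. By the condition on the minors there are exactly $l+1$, and their moduli are distinct.

Let $J$ be the set of the other $k$ indices. A solution $v^*$ of the primary problem satisfies

$$(b-Av^*)_j=d\operatorname{sgn}z_j^*\qquad(j\notin J).$$

Thus $z^*$, $d=1/\|z^*\|_1$ and $v^*$ are determined by $J$, $A$ and the $b_j$ with $j\notin J$. Also, the coordinates in $J$ parametrize $W$ and $Z$. For $j\in J$ put $u_j=(b-Av^*)_j/d$.

For almost all data, the $|u_j|$ are distinct and different from $0$ and $1$, and

$$\sum_{j\in J}P_{ij}u_j\log|u_j|\ne0\qquad(i\in J). \tag{A.1}$$

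To see this, fix $J$, define these quantities by the same formulas whether or not $J$ is optimal, and vary only $b_i$, where $i\in J$. Then $u_i$ is a nonconstant affine function of $b_i$, and the other $u_j$ are fixed. The matrix $P$ is a rational function of $u_i$, with $P_{ii}>0$. The sum in (A.1) is analytic on each of the half-lines $u_i>0$ and $u_i<0$. It cannot vanish identically on either, because the logarithm is not rational. Thus only countably many $b_i$ are exceptional. Fubini's theorem, applied to each of the finitely many $J$, proves the assertion.

For such data $|u_j|<1$ on $J$, so (2.2) gives $Z^*=\{z^*\}$. By Theorem 2, the end points of the stages converge to $z^*$.

*Proof* (1). At the end of stage $n$, (2.1) gives $\rho_j=\nu|z_j|^\tau+o(1/n)$ for $j\notin J$. For two distinct indices $i,j\notin J$,

$$\rho_i-\rho_j=\nu\tau\bigl(\log|z_i^*/z_j^*|+o(1)\bigr).$$

Theorem 1(iv) now gives $e_n\ge c/n$.

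*Proof* (2). After permuting the equations and changing their signs, we may assume that $J=\{1,\dots,k\}$ and $0<u_1<\dots<u_k<1$. Use $y=(z_1,\dots,z_k)$ as coordinates on the real points of $Z$, and let $g$ be the gradient of $\Phi$ in these coordinates. Since $b-Av^*$ annihilates $W$,

$$g_j=\psi(y_j)-u_j+\Theta_j(y,\tau), \tag{A.2}$$

where $\Theta$ is smooth near $(0,0)$ and $\Theta(y,0)=0$.

The search direction is $-Mg$, where $M=(P_{ij})_{i,j\le k}$ is positive definite. The norms $\|h\|_1$ and $\|g\|_2$ are comparable. Write $\tilde g=(g_2,\dots,g_k)$ and $\alpha(g)=(Mg)_1/\sqrt{M_{11}}$. If $\Sigma$ is the Schur complement of $M_{11}$, then $\Sigma$ is positive definite and

$$g^TMg'=\alpha(g)\alpha(g')+\tilde g^T\Sigma\tilde g' . \tag{A.3}$$

At the start of stage $n$, the parameter $\tau$ changes from $1/n$ to $1/(n+1)$. Just before the change $g=o(1/n)$, so (A.2) gives $y_j>0$ and $y_j^{1/n}=u_j+O(1/n)$. The change alters $\Theta$ by $O(n^{-2})$. Hence the first gradient of the stage is

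$$g^0=\frac{\kappa+o(1)}{n},\qquad\kappa_j=u_j\log(1/u_j).$$

Put $\alpha_*=|\alpha(\kappa)|$ and $B=\tilde\kappa^T\Sigma\tilde\kappa$. These are positive, by (A.1) and because $k\ge2$. Fix $K>2\|\tilde\kappa\|_2$ so that $\alpha_*$ and $B/\alpha_*$ lie in $(2/K,K/2)$. Call an iterate of stage $n$ *good* if $y$ lies in a fixed small neighborhood of $0$ and

$$\|\tilde g\|_2\le\frac Kn,\qquad\frac1{Kn}\le|\alpha(g)|\le\frac Kn .$$

The first iterate is good for large $n$. At any good iterate, (A.2) gives $y_j>0$ and $y_j^\tau=u_j+O(1/n)$. Hence $y_j$ is comparable to $u_j^{n+1}$.

Choose $s\in(u_1,u_2)$ and $\lambda\in(s/u_2,1)$. From a good iterate, consider the segment leading to

$$y'=y-s^{n+1}\frac{Mg}{|(Mg)_1|}.$$

Its length is $O(s^n)$. Along it, each $y_j$ with $j\ge2$ has relative change $O((s/u_2)^n)$. Thus $\tilde g$ changes by at most $\lambda^n$ when $n$ is large. At $y'$, on the other hand,

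$$g_1'=-s\operatorname{sgn}\alpha(g)-u_1+o(1).$$

Therefore $\alpha(g')$ is bounded away from zero and has sign opposite to that of $\alpha(g)$. By (A.3),

$$g^TMg'\le-c/n+C/n^2<0 .$$

So $\Phi$ is increasing along the search direction at $y'$, and the line search stops within the segment.

Let $g^j$ be the successive gradients of the stage, and put $\alpha_j=\alpha(g^j)$. Suppose that $1\le i\le\lambda^{-n/2}$ and that iterates $0,\dots,i-1$ are good. Then $\|\tilde g^{j+1}-\tilde g^j\|_2\le\lambda^n$ for $j<i$. Consequently $\tilde g^j=(\tilde\kappa+o(1))/n$ uniformly for $j\le i$. Exact line search and (A.3) give

$$\alpha_j\alpha_{j+1}=-(\tilde g^j)^T\Sigma\,\tilde g^{j+1}\qquad(j<i).$$

It follows that $n|\alpha_1|=B/\alpha_*+o(1)$, and that $\alpha_{j+2}/\alpha_j=1+O(n\lambda^n)$ for $j+2\le i$. A product of at most $\lambda^{-n/2}$ such factors is $1+o(1)$. Hence $n|\alpha_i|$ is within $o(1)$ of $\alpha_*$ or of $B/\alpha_*$, uniformly in $i$, and iterate $i$ is good.

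At each of these iterates $\|h\|_1\ge c\|\tilde g\|_2\ge c/n>t_n$. By induction, the stage contains at least $\lfloor\lambda^{-n/2}\rfloor$ line searches. ∎
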